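\documentclass[11pt]{article}

\usepackage[T1]{fontenc}
\usepackage[utf8]{inputenc}
\usepackage[margin=1.05in]{geometry}
\usepackage{lmodern}
\usepackage{microtype}
\usepackage{amsmath,amssymb,amsthm,mathtools}
\usepackage{enumitem,booktabs}
\usepackage{float}
\usepackage{natbib}
\usepackage{hyperref}

\numberwithin{equation}{section}

\newtheorem{assumption}{Assumption}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\step}[1]{\par\medskip\noindent\emph{#1}}

\title{Tossing for the Format:\\ A Characterization of Combined Elo Ratings}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
\noindent
When the format of a game is drawn by lot, three players can be favored over one another in a cycle. This paper asks whether such cycles can be removed by letting the players' ratings influence the draw. A coin is tossed, and the format is selected with probabilities that depend on the ratings of the player who wins the toss. Suppose that there are at least three formats, that all rating profiles are admissible, that the rating curve is analytic, and that the selection probabilities are positive, continuous, and the same for all uniform profiles. We show that there are no three-player cycles if and only if the curve is logistic and the selection follows one of two rules. The first ranks players by the weighted arithmetic mean of their Elo strengths, which is the combined rating axiomatized by Seven (2026). The second ranks them by the harmonic mean. No scalar rating is assumed to exist. We also study draws in which each player places positive amounts of tickets in an urn. With two or more formats, and without continuity of the tickets, the same two ratings are the only ones, up to an additive constant, that predict such a game exactly.
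\end{abstract}

\section{Introduction}\label{sec:introduction}

A chess player has a classical, a rapid, and a blitz rating. \citet{Seven2026} considers two ways of comparing players who have several ratings $R=(R_1,\ldots,R_n)$. The first is the combined rating
\[
C_\lambda(R)=400\log_{10}\Bigl(\sum_{i=1}^n\lambda_i\,10^{R_i/400}\Bigr),
\]
where the weights $\lambda_i$ are positive and sum to one. It is derived from axioms of normalization, recursive consistency, and marginal consistency. The second is a lottery, in which a format is drawn with fixed probabilities and the game is played in that format. The rating orders all players. The lottery can be played, but it has cycles.

This paper asks how the lottery can be repaired. A familiar way to settle the conditions of a game is to toss a coin and let the winner choose. Suppose that a player with profile $R$ who wins the toss selects format $i$ with probability $t_i(R)$. For which rules $t$ are there no three players who are favored over one another in a cycle? The question does not mention a combined rating. It also makes sense for any curve that converts rating differences into expected scores, including the normal curve originally used by \citet{Elo1978}. We allow any symmetric analytic distribution function with positive density.

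The main result, Theorem~\ref{thm:toss}, answers the question for positive continuous rules on $\R^n$ with $n\ge3$. The curve must be logistic. If all uniform profiles $(r,\ldots,r)$ use the same probabilities $\lambda$, then exactly two rules work. In Elo units they are
\[
t_i(R)=\frac{\lambda_i10^{R_i/400}}{\sum_j\lambda_j10^{R_j/400}}
\qquad\text{and}\qquad
t_i(R)=\frac{\lambda_i10^{-R_i/400}}{\sum_j\lambda_j10^{-R_j/400}}.
\]
Under the first rule, the favorite is the player with the higher value of $C_\lambda$. Under the second, it is the player with the higher value of the \emph{mirror rating} $\check C_\lambda(R)=-C_\lambda(-R)$, which takes the harmonic mean of strengths. The absence of cycles therefore yields both the logistic curve and, up to mirror image, the aggregation formula. Without the condition on uniform profiles, the only new freedom is that the weights may change with the level of play, and the theorem says exactly how fast.

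Two further results concern a wider class of draws, in which each player places positive amounts of tickets for the formats in a common urn. Theorem~\ref{thm:local} is local. With $n\ge3$ and a curve that is not logistic, every continuous ticket rule has a cycle in every open set of profiles. Theorem~\ref{thm:exact} concerns exact prediction. With $n\ge2$ and no continuity assumption, the expected score is given by the rating curve at a difference of scalar ratings only if the curve is logistic and the rating is $C_\lambda$ or $\check C_\lambda$, up to a constant.

The results relate to three strands of literature. First, \citet[Section~5.1]{Seven2026} writes the prediction of $C_\lambda$ as an average of the format-specific predictions with matchup-dependent weights. That identity is the sufficiency part of Theorem~\ref{thm:exact} for $C_\lambda$, and it suggested the urn model. The logistic model itself \citep{BradleyTerry1952,Luce1959} has many other derivations, surveyed by \citet{HamiltonTawnFirth2023}.

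Second, a fixed lottery is an additive difference model in the sense of \citet{Tversky1969}, who showed that such a model with three or more attributes is transitive only if its difference functions are linear. This rules out fixed lotteries, which are the constant rules $t$. Later models of nontransitive conjoint measurement still compare each attribute through the two values of that attribute alone; see \citet{BouyssouPirlot2002}. Here the weight of each attribute is an unknown function of whole profiles, and the main work is to derive separability. The level-dependent ratings in Theorem~\ref{thm:toss} are implicitly additive, like the utilities of \citet{Hanoch1975} and \citet{Dekel1986}.

Third, the proofs rest on a classification of the hypersurfaces on which all players are evenly matched. For a linear curve the defining equation would be $(t(x)+t(y))\cdot(x-y)=0$, which \citet{ArnoldTabachnikov2020} use to characterize conics and quadrics. Proposition~\ref{prop:rigidity} solves the corresponding equation for bounded analytic curves in dimension at least three. Its key step adapts the count of leading terms that bounds the rank of a planar web \citep{BlaschkeBol1938}.

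Section~\ref{sec:setup} describes the model and classifies these hypersurfaces. Section~\ref{sec:characterization} proves the three theorems. Section~\ref{sec:properties} studies the induced probabilities. Section~\ref{sec:comparisons} treats other means and the case of two formats. Section~\ref{sec:application} gives a chess illustration, and Appendix~\ref{app:role} discusses the assumptions.

\section{The setup}\label{sec:setup}

There are $n\ge2$ formats. The admissible profiles form a nonempty open set $\Omega\subseteq\R^n$. In format $i$, the expected score of profile $R$ against profile $S$ is $F(R_i-S_i)$.

A \emph{ticket rule} is a function $t:\Omega\to(0,\infty)^n$. Write $T=\sum_it_i$. A player with profile $R$ places an amount $t_i(R)$ of tickets for format $i$ in an urn, and a draw from the urn selects the format. The expected score of $R$ against $S$ is
\begin{equation}\label{eq:P}
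P(R,S)=\sum_{i=1}^n\frac{t_i(R)+t_i(S)}{T(R)+T(S)}\,F(R_i-S_i).
\end{equation}
A \emph{toss rule} is a ticket rule with $T\equiv1$. In that case \eqref{eq:P} describes a fair coin toss, after which the format is selected according to $t(R)$ or $t(S)$.

\subsection{Assumptions}

\begin{assumption}[Rating curve]\label{ass:curve}
$F$ is a real-analytic distribution function on $\R$, with $F'(z)>0$ and $F(z)+F(-z)=1$ for all $z$.
\end{assumption}

This assumption is maintained throughout. It covers the logistic, normal, and Cauchy curves. The next two assumptions are imposed only where stated.

\begin{assumption}[Continuity]\label{ass:continuity}
The rule $t$ is continuous.
\end{assumption}

\begin{assumption}[No cycles]\label{ass:cycles}
There are no $X,Y,Z\in\Omega$ such that $P(X,Y)$, $P(Y,Z)$, and $P(Z,X)$ all exceed $1/2$.
\end{assumption}

A rule satisfying Assumption~\ref{ass:cycles} is called \emph{cycle-free}. Nothing is assumed about longer cycles or about ties.

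Put $k=2F-1$. This function is odd and increases from $-1$ to $1$. Define
\begin{equation}\label{eq:D}
D(x,y)=\sum_{i=1}^n\bigl(t_i(x)+t_i(y)\bigr)k(x_i-y_i)
=\bigl(T(x)+T(y)\bigr)\bigl(2P(x,y)-1\bigr).
\end{equation}
Then $D(y,x)=-D(x,y)$. Also $D(x,y)>0$ whenever $x\ge y$ coordinatewise and $x\ne y$. We call this property \emph{dominance}.

The curve is \emph{logistic} if $F(z)=1/(1+e^{-\beta z})$ for some $\beta>0$. Elo units correspond to $\beta=(\log10)/400$. For a logistic curve, write $q(r)=e^{\beta r}$ for the strength of rating $r$, so that
\[
k(r-s)=\frac{q(r)-q(s)}{q(r)+q(s)}.
\]
For any real $a,b$, the functions $\tau=aq+b/q$ and $f=aq-b/q$ then satisfy
\begin{equation}\label{eq:identity}
\bigl(\tau(r)+\tau(s)\bigr)k(r-s)=f(r)-f(s),
\qquad f'=\beta\tau,\qquad \tau'=\beta f.
\end{equation}
Let $\Delta$ be the set of positive probability vectors in $\R^n$. For $\lambda\in\Delta$, put
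\[
C_\lambda(R)=q^{-1}\Bigl(\sum_i\lambda_iq(R_i)\Bigr),
\qquad
\check C_\lambda(R)=-C_\lambda(-R).
\]

\subsection{Two elementary lemmas}

\begin{lemma}[Independence of translates]\label{lem:translates}
For distinct $s_1,\ldots,s_m$, the functions $k'(\cdot-s_j)$ are linearly independent on every open interval. Hence so are $1,k(\cdot-s_1),\ldots,k(\cdot-s_m)$.
\end{lemma}

\begin{proof}
A relation $\sum_jc_jk'(\cdot-s_j)=0$ on an interval extends to $\R$ by analyticity. Since $k'$ is positive and integrable, its Fourier transform is nonzero near the origin. Thus $\sum_jc_je^{-\mathrm{i}\omega s_j}=0$ for all small $\omega$, and every $c_j$ is zero.
\end{proof}

By a \emph{hypersurface} we mean a nonempty subset of $\R^n$ that is a topological manifold of dimension $n-1$ in the relative topology. Invariance of domain gives the following fact. If a hypersurface is contained, near one of its points $p$, in a level set of a $C^1$ function with nonzero gradient at $p$, then the two sets coincide near $p$.

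\begin{lemma}[Uniqueness of additive relations]\label{lem:additive}
Let $n\ge3$, and let $p$ be a point of a hypersurface $\Sigma$. For each $i$, let $f_i$ and $g_i$ be $C^1$ near $p_i$, with $f_i'(p_i)\ne0$. If $\sum_if_i(x_i)$ and $\sum_ig_i(x_i)$ are constant on $\Sigma$ near $p$, then there is a constant $\mu$ such that $g_i'=\mu f_i'$ near $p_i$ for every $i$.
\end{lemma}

\begin{proof}
Near $p$, the set $\Sigma$ is a level set of $\sum_if_i(x_i)$, and the gradients of the two sums are parallel along it. Thus the ratios $h_i=g_i'/f_i'$ satisfy $h_i(x_i)=h_j(x_j)$ on $\Sigma$. Let $\mu$ be their common value at $p$. For distinct $i,j,l$, the implicit function theorem allows us to move $x_i$ within $\Sigma$ while adjusting only $x_l$. Hence $h_i(x_i)=h_j(p_j)=\mu$ for $x_i$ near $p_i$.
\end{proof}

\subsection{Consequences of the absence of cycles}

A \emph{tie surface} is a hypersurface $\Sigma\subseteq\Omega$ such that $D(x,y)=0$ for all $x,y\in\Sigma$. Let $V=\{v\in\R^n:\sum_iv_i=0\}$. The \emph{graph} of a function $g:V\to\R$ is the set $\{v+g(v)\one:v\in V\}$.

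\begin{lemma}[Existence of tie surfaces]\label{lem:existence}
Under Assumptions~\ref{ass:curve}--\ref{ass:cycles}, every profile in $\Omega$ lies on a tie surface. If $\Omega=\R^n$, this surface can be taken to be the graph of a continuous function on $V$.
\end{lemma}

\begin{proof}
We first show that ties cannot fill an open set of pairs.

\step{Step 1: $D$ does not vanish identically on a product of open boxes.}
Suppose that $D=0$ on $B\times B'$. Fix $i\ne j$. Take four points $y^{ab}\in B'$, with $a,b\in\{0,1\}$, such that $y^{ab}_i=r_a$ and $y^{ab}_j=s_b$, where $r_0\ne r_1$, and whose other coordinates agree. In the sum $\sum_{a,b}(-1)^{a+b}D(x,y^{ab})$, all terms containing $t(x)$ cancel. What remains is a sum over $l$ of functions of $x_l$ alone, so each of these functions is constant. The one with $l=i$ is
\[
\sum_{a=0}^1(-1)^a\bigl(t_i(y^{a0})-t_i(y^{a1})\bigr)k(x_i-r_a).
\]
Lemma~\ref{lem:translates} gives $t_i(y^{a0})=t_i(y^{a1})$. Hence $t_i(y)=\psi_i(y_i)$ on $B'$ for some function $\psi_i$. By symmetry, $t_i(x)=\phi_i(x_i)$ on $B$.

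The summands of $D$ now depend on disjoint pairs of variables, so each is constant. In particular, $(\phi_1(r)+\psi_1(s))k(r-s)=c$ on a rectangle, and $c\ne0$ because tickets are positive. The mixed derivative of $1/k(r-s)$ therefore vanishes, so $(c_0+c_1z)k(z)=1$ on an interval for some constants $c_0,c_1$. By analyticity this also holds at $z=0$, where $k(0)=0$. This is a contradiction.

\step{Step 2: generic profiles.}
Call $y$ generic if $D(\cdot,y)$ does not vanish identically on any open box. For each box $B\subseteq\Omega$ with rational corners, the set of $y$ such that $D(\cdot,y)=0$ on $B$ is closed in $\Omega$. By Step~1 it has empty interior. Baire's theorem shows that generic profiles are dense.

Fix a generic $y$, and let $U=\{x:D(x,y)>0\}$ and $L=\{x:D(x,y)<0\}$. Their closures $\overline U$ and $\overline L$ in $\Omega$ cover $\Omega$. Assumption~\ref{ass:cycles} gives $D\ge0$ on $U\times L$, and hence on $\overline U\times\overline L$. Thus any two points of $Z_y=\overline U\cap\overline L$ are tied. By dominance, $y\in Z_y$.

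Choose $\varepsilon$ so that $\Omega$ contains the closed cube of radius $2\varepsilon$ about $y$. For $v\in V$ with $\|v\|_\infty<\varepsilon$, the segment $\{y+v+s\one:|s|\le\varepsilon\}$ runs from $L$ to $U$. Being connected, it meets $Z_y$ at some $s=g_y(v)$. No point of $Z_y$ dominates another, so
\[
g_y(0)=0,\qquad |g_y(v)-g_y(v')|\le\|v-v'\|_\infty.
\]

\step{Step 3: arbitrary profiles.}
Given $y\in\Omega$, take generic profiles $y^m\to y$ with a common $\varepsilon$ that is also valid for $y$. By the Arzel\`a--Ascoli theorem, a subsequence of $g_{y^m}$ converges locally uniformly to a continuous function $g$ with $g(0)=0$. Since $D$ is continuous, the points $y+v+g(v)\one$ form a tie surface through $y$. If $\Omega=\R^n$, then $\varepsilon$ is arbitrary and all these functions are defined on the whole of $V$.
\end{proof}

The next result shows that a single piece of tie surface determines the curve. It requires no regularity of the tickets.

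\begin{proposition}[Classification of tie surfaces]\label{prop:rigidity}
Let $n\ge3$, let $\Sigma\subset\R^n$ be a hypersurface, and let $t:\Sigma\to(0,\infty)^n$ be any function such that $D=0$ on $\Sigma\times\Sigma$.
\begin{enumerate}[label=(\roman*)]
\item The curve $F$ is logistic. There are real constants $a_i,b_i,c$ such that the functions $\tau_i=a_iq+b_i/q$ and $f_i=a_iq-b_i/q$ satisfy
\begin{equation}\label{eq:surface}
t_i(x)=\tau_i(x_i),\qquad \sum_if_i(x_i)=c
\qquad\text{for all }x\in\Sigma.
\end{equation}
\item If in addition $\sum_i\epsilon_it_i$ is constant on $\Sigma$ for some signs $\epsilon_i\in\{-1,1\}$, then there is $\sigma\in\{-1,1\}$ such that each $\tau_i(r)$ is a positive multiple of $q(\sigma\epsilon_ir)$.
\end{enumerate}
\end{proposition}

\begin{proof}
Write $k(z)=k_1z+k_3z^3+\cdots$ near zero, where $k_1>0$.

\step{Step 1: an analytic piece.}
We claim that for some $p\in\Sigma$ the vectors $(k(p_i-y_i))_{i}$, with $y\in\Sigma$, span $\R^n$. Otherwise, for every $p\in\Sigma$ there is a vector $c^p\ne0$ such that
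\[
\sum_ic^p_i\,k(y_i-p_i)=0\qquad\text{for all }y\in\Sigma.
\]
The left side has nonzero gradient at $y=p$, so its zero set coincides with $\Sigma$ near $p$. If some $c^p_i$ were zero, $\Sigma$ would contain a segment parallel to an axis, contrary to dominance. Now take two distinct points $p,\tilde p\in\Sigma$. Lemma~\ref{lem:additive} gives $c_i^{\tilde p}k'(s-\tilde p_i)=\mu c_i^pk'(s-p_i)$ for $s$ near $p_i$. For an index with $p_i\ne\tilde p_i$, this contradicts Lemma~\ref{lem:translates}. The claim follows.

Choose $p,y^1,\ldots,y^n\in\Sigma$ so that the matrix $(k(p_i-y^j_i))$ is invertible. The equations $D(x,y^j)=0$ are linear in $t(x)$. By Cramer's rule, $t$ agrees on $\Sigma$ near $p$ with an analytic function $\tilde t$ defined on a neighborhood of $p$ in $\R^n$. For $y\in\Sigma$ near $p$, the function
\[
x\mapsto\sum_i\bigl(\tilde t_i(x)+t_i(y)\bigr)k(x_i-y_i)
\]
vanishes on $\Sigma$ near $y$ and has gradient $2k_1t(y)$ at $y$. Hence a connected neighborhood $\Sigma_0$ of $p$ in $\Sigma$ is an analytic hypersurface, and $t$ is an analytic normal field on it.

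\step{Step 2: separability for three formats.}
Let $n=3$. We show that $dx_i\wedge dt_i=0$ on $\Sigma_0$ for each $i$. Let $J$ be the set of indices for which this form is not identically zero, and suppose that $1\in J$. By analyticity, there is a point $z\in\Sigma_0$ at which the form is nonzero for every $i\in J$.

Regard $\xi_i=x_i-z_i$ and $\eta_i=t_i-t_i(z)$ as germs of functions on $\Sigma_0$ at $z$. Let $M_i$ be the vector space of germs
\[
g(\xi_i)+\eta_i\,h(\xi_i),
\]
where $g$ and $h$ are convergent power series. If $i\in J$, then $(\xi_i,\eta_i)$ is a system of local coordinates. If $i\notin J$, then every element of $M_i$ is a power series in $\xi_i$. In both cases, the leading term of an element of $M_i$ of order $m+1$ is $\ell_i^m$ times a linear form, where $\ell_i$ is the differential of $\xi_i$ at $z$. The normal $t(z)$ has no zero entry, so the forms $\ell_1,\ell_2,\ell_3$ on the tangent plane are pairwise independent. Up to nonzero factors, we may write them as $X$, $Y$, and $X+Y$.

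Consider the vector space
\[
N=\{(\phi_1,\phi_2,\phi_3)\in M_1\times M_2\times M_3:\phi_1+\phi_2+\phi_3=0\}.
\]
Suppose that all components of a nonzero element of $N$ vanish to order at least five, and let $m+1\ge5$ be the least of their orders. Then
\[
X^mL_1+Y^mL_2+(X+Y)^mL_3=0
\]
for linear forms $L_i$ that are not all zero. Write $L_3=uX+wY$. The monomials $X^{m-1}Y^2$ and $X^{m-2}Y^3$ occur only in the third term, so
\[
\binom m2u+mw=0,\qquad \binom m3u+\binom m2w=0.
\]
The determinant of this system is $m^2(m^2-1)/12\ne0$. Hence $L_3=0$. The other two terms have no monomial in common, so $L_1=L_2=0$, a contradiction. An element of $N$ is therefore determined by its Taylor polynomials of degree four, and $N$ has finite dimension.

For every $y\in\Sigma_0$, the equation $D(\cdot,y)=0$ gives an element of $N$ with components
\[
\phi_i=\bigl(t_i(z)+t_i(y)+\eta_i\bigr)\,k(\xi_i+z_i-y_i).
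\]
In the coordinates $(\xi_1,\eta_1)$, the linear map $\phi\mapsto\partial\phi_1/\partial\eta_1$ sends this element to $k(\xi_1+z_1-y_1)$. Since $y_1$ takes infinitely many values, Lemma~\ref{lem:translates} shows that $N$ has infinite dimension. This contradiction proves that $J$ is empty.

\step{Step 3: separability in general.}
Let $n\ge3$. Fix a point of $\Sigma_0$ and distinct indices $i,j,l$, and hold all other coordinates fixed. Locally this gives an analytic surface in $\R^3$ with normal field $(t_i,t_j,t_l)$. Since $k(0)=0$, the fixed coordinates drop out of $D$, and Step~2 applies. Thus $dt_i$ annihilates the tangent vector $t_le_j-t_je_l$, where $e_j,e_l$ are standard basis vectors. As $j$ and $l$ vary, these vectors span the tangent directions with $dx_i=0$. After shrinking $\Sigma_0$, we therefore have $t_i(x)=\tau_i(x_i)$ on $\Sigma_0$, where $\tau_i$ is positive and analytic on the open interval $I_i=\{x_i:x\in\Sigma_0\}$.

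\step{Step 4: the curve.}
Let $f_i$ be a primitive of $2k_1\tau_i$. Since $t$ is normal to $\Sigma_0$, the sum $\sum_if_i(x_i)$ is constant there. Fix $y\in\Sigma_0$, and apply Lemma~\ref{lem:additive} at $y$ to
\[
g_i(s)=\bigl(\tau_i(s)+\tau_i(y_i)\bigr)k(s-y_i).
\]
Here $g_i(y_i)=0$ and $g_i'(y_i)=f_i'(y_i)$, so $\mu=1$ and $g_i=f_i-f_i(y_i)$. By analyticity this holds throughout $I_i$. Consequently, for $r\in I_i$ and small $h$,
\begin{equation}\label{eq:one-variable}
\bigl(\tau_i(r+h)+\tau_i(r-h)\bigr)k(2h)=2k_1\int_{r-h}^{r+h}\tau_i(s)\,ds.
\end{equation}
The coefficients of $h^3$ give $2k_1\tau_i''+16k_3\tau_i=\frac23k_1\tau_i''$. Thus $\tau_i''=\gamma\tau_i$, where $\gamma=-12k_3/k_1$.

Let $\chi$ solve $\chi''=\gamma\chi$ with $\chi(0)=1$ and $\chi'(0)=0$. Then $\tau_i(r+h)+\tau_i(r-h)=2\tau_i(r)\chi(h)$, and \eqref{eq:one-variable} becomes
\[
\chi(h)\,k(2h)=2k_1\int_0^h\chi(s)\,ds.
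\]
By analyticity this holds for all real $h$. If $\gamma=0$, it makes $k$ unbounded. If $\gamma<0$, it fails at the first positive zero of $\chi$. Hence $\gamma=\beta^2$ with $\beta>0$, and $k(2h)=(2k_1/\beta)\tanh\beta h$. Since $k$ tends to one, $2k_1=\beta$ and $F$ is logistic. Moreover $\tau_i=a_iq+b_i/q$, and we may take $f_i=a_iq-b_i/q$. This proves \eqref{eq:surface} on $\Sigma_0$.

\step{Step 5: the rest of the surface.}
Extend $\tau_i$ and $f_i$ to $\R$ by these formulas, and put $\delta_i(y)=t_i(y)-\tau_i(y_i)$. If $x$ satisfies \eqref{eq:surface} and $y$ is any profile at which $t$ is defined, then \eqref{eq:identity} gives
\begin{equation}\label{eq:remainder}
D(x,y)=c-\sum_if_i(y_i)+\sum_i\delta_i(y)\,k(x_i-y_i).
\end{equation}
For $y\in\Sigma$, this vanishes for all $x\in\Sigma_0$. By Lemma~\ref{lem:additive} and analyticity, $\delta_i(y)k'(s-y_i)=\mu f_i'(s)$ for all real $s$. The left side is bounded and $f_i'$ is not. Hence $\mu=0$ and $\delta_i(y)=0$. Then \eqref{eq:remainder} gives $\sum_if_i(y_i)=c$, which proves (i).

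For (ii), Lemma~\ref{lem:additive} gives $\epsilon_i\tau_i'=\sigma f_i'$ for a constant $\sigma$. Equivalently, $(\epsilon_i-\sigma)a_i=0$ and $(\epsilon_i+\sigma)b_i=0$. Since $(a_i,b_i)\ne(0,0)$, we have $\sigma=\pm1$. If $\sigma\epsilon_i=1$, then $b_i=0$. Otherwise $a_i=0$. The remaining coefficient is positive because $t_i$ is.
\end{proof}

\section{Characterization}\label{sec:characterization}

\subsection{Toss rules}

Let $\Omega=\R^n$. The \emph{mirror} of a rule $t$ is the rule $\check t(R)=t(-R)$. Its function \eqref{eq:D} is $\check D(R,S)=D(-S,-R)$, so $\check t$ is cycle-free if and only if $t$ is.

Suppose that $F$ is logistic. Let $\lambda:\R\to\Delta$ be a continuous function such that
\begin{equation}\label{eq:drift}
a_i(u)=\frac{\lambda_i(u)}{q(u)}\quad\text{is nonincreasing in $u$ for every $i$.}
\end{equation}
The sum of the $a_i(u)$ is $1/q(u)$, which is strictly decreasing. Hence $\sum_ia_i(u)q(R_i)$ is strictly decreasing in $u$. It is at least one at $u=\min_iR_i$ and at most one at $u=\max_iR_i$. There is therefore a unique $u=C(R)$, continuous in $R$, such that
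\[
q(u)=\sum_i\lambda_i(u)\,q(R_i).
\]
The \emph{strength rule} with weights $\lambda(\cdot)$ is the toss rule
\begin{equation}\label{eq:strength-rule}
t_i(R)=\frac{\lambda_i(C(R))\,q(R_i)}{q(C(R))}.
\end{equation}
It satisfies $C(u\one)=u$ and $t(u\one)=\lambda(u)$. For constant weights, $C=C_\lambda$ and $t=\nabla C_\lambda$. The selection probabilities are then the marginal weights of \citet[Proposition~2]{Seven2026}.

\begin{theorem}[Cycle-free tosses]\label{thm:toss}
Let $n\ge3$, let $F$ satisfy Assumption~\ref{ass:curve}, and let $t$ be a continuous toss rule on $\R^n$. Then $t$ is cycle-free if and only if $F$ is logistic and either $t$ or its mirror is a strength rule. Under a strength rule, $P(R,S)-1/2$ has the same sign as $C(R)-C(S)$.

In particular, if $t(r\one)=\lambda$ for all $r$, then $t$ is cycle-free if and only if $F$ is logistic and
\[
t=\nabla C_\lambda\qquad\text{or}\qquad t=\nabla\check C_\lambda.
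\]
The favorite is then the player with the higher value of $C_\lambda$ or $\check C_\lambda$, respectively.
\end{theorem}

\begin{proof}
Suppose first that $t$ is cycle-free.

\step{Step 1: two types of surface.}
By Lemma~\ref{lem:existence}, every profile lies on a tie surface that is a graph over $V$. Apply Proposition~\ref{prop:rigidity} with all $\epsilon_i=1$. The curve is logistic, and on the surface one of the following holds, with positive constants:
\begin{align*}
\text{type }+:&\qquad t_i(x)=a_iq(x_i),\qquad \sum\nolimits_ia_iq(x_i)=1;\\
\text{type }-:&\qquad t_i(x)=b_iq(-x_i),\qquad \sum\nolimits_ib_iq(-x_i)=1.
\end{align*}
The equations on the right define the graphs of the functions
\[
-\frac1\beta\log\sum_ia_iq(v_i)
\qquad\text{and}\qquad
\frac1\beta\log\sum_ib_iq(-v_i),
\]
which are concave and convex, respectively. Since the tie surface is itself a graph over $V$, it equals one of these graphs. Call any such graph, on which $t$ has the stated form, a \emph{leaf}. The field $t$ is normal to every leaf. A leaf is determined by its type and any one of its points $x$, because its coefficients can be read from $t(x)$.

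\step{Step 2: all leaves have the same type.}
Any two leaves are ordered, in the sense that one lies weakly below the other over all of $V$. For disjoint leaves, this follows from the connectedness of $V$. Distinct leaves that meet have different types and a common tangent hyperplane, and this hyperplane lies between them.

Suppose that two distinct leaves, the graphs of $g_1\le g_2$, meet at $y$. Choose $v$ with $g_1(v)<g_2(v)$. For each $s\in(g_1(v),g_2(v))$, a leaf through $v+s\one$ must lie between the two given leaves, so it contains $y$. This gives infinitely many leaves through $y$, whereas there is at most one of each type. Hence every profile lies on exactly one leaf.

The union of the leaves of a given type is closed. Indeed, suppose that $y^m\to y$ and that each $y^m$ lies on a leaf of type $+$. The coefficients $t_i(y^m)/q(y_i^m)$ converge to positive limits, so the graphs converge pointwise. By continuity of $t$, the limit is a leaf of type $+$ through $y$. The same argument applies to type $-$. Since $\R^n$ is connected, only one type occurs. Passing to the mirror exchanges the types, so we may assume that it is type $+$.

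\step{Step 3: the weights.}
Put $\lambda(u)=t(u\one)$. Every leaf contains exactly one uniform profile $u\one$, and its coefficients are $a_i(u)=\lambda_i(u)/q(u)$. If $u>w$, the leaf through $u\one$ lies above the leaf through $w\one$. Thus
\[
\sum_ia_i(u)q(v_i)<\sum_ia_i(w)q(v_i)\qquad\text{for all }v\in V.
\]
Letting $v_i\to\infty$ while the other coordinates tend to $-\infty$ gives $a_i(u)\le a_i(w)$. This is \eqref{eq:drift}, and the form of $t$ on the leaves is \eqref{eq:strength-rule}.

\step{Step 4: converse.}
Let $t$ be a strength rule, and put
\[
u=C(R),\qquad w=C(S),\qquad H_i=\frac{2q(R_i)q(S_i)}{q(R_i)+q(S_i)}.
\]
Then $q(R_i)k(R_i-S_i)=q(R_i)-H_i$ and $q(S_i)k(R_i-S_i)=H_i-q(S_i)$. Since $\sum_ia_i(u)q(R_i)=\sum_ia_i(w)q(S_i)=1$, it follows that
\begin{equation}\label{eq:toss-D}
D(R,S)=\sum_i\bigl(a_i(w)-a_i(u)\bigr)H_i.
\end{equation}
The functions $a_i$ are nonincreasing and their sum is strictly decreasing. Hence \eqref{eq:toss-D} has the sign of $u-w$, and both $t$ and its mirror are cycle-free. The last part of the theorem is the case of constant weights.
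\end{proof}

\begin{remark}[The mirror rule]
Formula \eqref{eq:P} involves only the sum $t(R)+t(S)$. It makes no difference whether the winner of the toss applies $t$ to their own profile or to the opponent's. The rule $\nabla C_\lambda$ can thus be read as playing to one's own strengths, and $\nabla\check C_\lambda$ as playing to the opponent's weaknesses.
\end{remark}

\subsection{Ticket rules}

The logistic curve remains necessary when players may hold unequal amounts of tickets and the range of profiles is arbitrarily small.

\begin{theorem}[Local necessity of the logistic curve]\label{thm:local}
Let $n\ge3$, and let $\Omega$ be any nonempty open set. Suppose that Assumptions~\ref{ass:curve}--\ref{ass:cycles} hold. Then $F$ is logistic, and every profile lies on a tie surface on which \eqref{eq:surface} holds, with constants that may depend on the surface. Conversely, for a logistic curve and fixed real $a_i,b_i$, the rule $t_i(R)=a_iq(R_i)+b_i/q(R_i)$ is cycle-free on any open set on which it is positive.
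\end{theorem}

\begin{proof}
The first part combines Lemma~\ref{lem:existence} and Proposition~\ref{prop:rigidity}. For the second, \eqref{eq:identity} gives $D(R,S)=\sum_if_i(R_i)-\sum_if_i(S_i)$.
\end{proof}

The next theorem asks the combined rating to give the expected score as well as the favorite.

\begin{theorem}[Exact prediction]\label{thm:exact}
Let $n\ge2$, let $F$ satisfy Assumption~\ref{ass:curve}, and let $\Omega$ be any nonempty open set. For an arbitrary ticket rule $t$ and an arbitrary function $C:\Omega\to\R$, the identity
\begin{equation}\label{eq:exact}
P(R,S)=F\bigl(C(R)-C(S)\bigr)\qquad\text{for all }R,S\in\Omega
\end{equation}
holds if and only if $F$ is logistic and there are $\lambda\in\Delta$, $A>0$, and $K\in\R$ such that one of the following holds throughout $\Omega$:
\begin{enumerate}[label=(\alph*)]
\item $t_i(R)=A\lambda_iq(R_i)$ for all $i$, and $C=C_\lambda+K$;
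\item $t_i(R)=A\lambda_i/q(R_i)$ for all $i$, and $C=\check C_\lambda+K$.
\end{enumerate}
\end{theorem}

\begin{proof}
The proof treats the combined rating as an additional format. Suppose that \eqref{eq:exact} holds. Since $P(R,S)$ is an average of the numbers $F(R_i-S_i)$, we have $|C(R)-C(S)|\le\|R-S\|_\infty$. Hence
\[
\widehat\Sigma=\{(R,-C(R)):R\in\Omega\}
\]
is a hypersurface in $\R^{n+1}$. Give the point $(R,-C(R))$ the tickets $(t(R),T(R))$. By \eqref{eq:D}, condition \eqref{eq:exact} says that
\[
D(R,S)+\bigl(T(R)+T(S)\bigr)\,k\bigl(-C(R)+C(S)\bigr)=0.
\]
This is the hypothesis of Proposition~\ref{prop:rigidity} in dimension $n+1\ge3$, so $F$ is logistic. Part (ii) applies with the signs $(1,\ldots,1,-1)$. It gives $\sigma=\pm1$ and positive constants $c_0,\ldots,c_n$ such that
\[
t_i(R)=c_i\,q(\sigma R_i),\qquad T(R)=c_0\,q(\sigma C(R)).
\]
Since $T=\sum_it_i$, this is (a) if $\sigma=1$ and (b) if $\sigma=-1$.

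Conversely, in case (a), \eqref{eq:identity} gives $D(R,S)=T(R)-T(S)$. Thus $P(R,S)=T(R)/(T(R)+T(S))$ with $T=Aq(C_\lambda)$, which is \eqref{eq:exact}. In case (b), it gives $P(R,S)=T(S)/(T(R)+T(S))$ with $T=A/q(\check C_\lambda)$, which is again \eqref{eq:exact}.
\end{proof}

\section{Properties}\label{sec:properties}

For the toss rule $\nabla C_\lambda$, formula \eqref{eq:toss-D} gives the expected score
\[
P(R,S)=\frac12+\frac12\left(\frac1{q(C_\lambda(S))}-\frac1{q(C_\lambda(R))}\right)
\sum_i\lambda_i\frac{q(R_i)q(S_i)}{q(R_i)+q(S_i)}.
\]
This toss and the urn of Theorem~\ref{thm:exact}(a) always have the same favorite. Under the toss, the size of the advantage also depends on whether the two players are strong in the same formats.

A standard ordinal condition separates the two procedures. A rule is \emph{strongly stochastically transitive} if $P(X,Y)\ge1/2$ and $P(Y,Z)\ge1/2$ imply $P(X,Z)\ge\max\{P(X,Y),P(Y,Z)\}$.

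\begin{proposition}[Strong transitivity forces exact prediction]\label{prop:sst}
Let $n\ge3$. A continuous ticket rule on a nonempty open set is strongly stochastically transitive if and only if $F$ is logistic and the rule has one of the two forms in Theorem~\ref{thm:exact}.
\end{proposition}

\begin{proof}
Sufficiency follows from \eqref{eq:exact}. Conversely, a strongly stochastically transitive rule is cycle-free. By Theorem~\ref{thm:local}, the curve is logistic and there is a tie surface $\Sigma$ satisfying \eqref{eq:surface}.

Fix $y\in\Omega$ and $x,x'\in\Sigma$. If $P(x,y)\ge1/2$, apply strong transitivity to $(x',x,y)$ and then to $(x,x',y)$. Otherwise apply it to $(y,x,x')$ and then to $(y,x',x)$. In both cases $P(x,y)=P(x',y)$. Thus $\rho(y)=2P(x,y)-1$ does not depend on $x\in\Sigma$. By \eqref{eq:D} and \eqref{eq:remainder}, the sum
\[
\sum_i\bigl(\delta_i(y)k(x_i-y_i)-\rho(y)\tau_i(x_i)\bigr)
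\]
is constant on $\Sigma$. Lemma~\ref{lem:additive} and analyticity give
\[
\delta_i(y)k'(s-y_i)=\rho(y)\tau_i'(s)+\mu f_i'(s)\qquad\text{for all }s\in\R.
\]
The left side is bounded. The right side is a linear combination of $q$ and $1/q$, so it must be zero. Hence $\delta_i(y)=0$, and $t_i(y)=\tau_i(y_i)$ throughout $\Omega$. By dominance, $\rho(y)\ne0$ for some $y$, so $\sum_i\tau_i(x_i)$ is constant on $\Sigma$. Proposition~\ref{prop:rigidity}(ii) completes the proof.
\end{proof}

\section{Comparisons}\label{sec:comparisons}

Throughout this section the curve is logistic.

\subsection{Fixed lotteries and other means}

\citet[Section~5.2]{Seven2026} compares $C_\lambda$ with the ratings obtained from power means of strengths,
\[
C_{\lambda,p}(R)=\frac1{p\beta}\log\sum_i\lambda_iq(pR_i),
\qquad
C_{\lambda,0}(R)=\sum_i\lambda_iR_i.
\]
All of them are normalized and recursively consistent, and the marginal axiom selects $p=1$. Format draws select $p=\pm1$ without that axiom.

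\begin{proposition}[Other exponents]\label{prop:powers}
Let $n\ge3$ and $p\ne\pm1$, and let $\Omega$ be any nonempty open set.
\begin{enumerate}[label=(\roman*)]
\item There is no ticket rule on $\Omega$ for which $P(R,S)-1/2$ always has the sign of $C_{\lambda,p}(R)-C_{\lambda,p}(S)$.
\item The toss rule with $t_i(R)$ proportional to $\lambda_iq(pR_i)$ has a cycle in $\Omega$.
\end{enumerate}
\end{proposition}

\begin{proof}
In (i), a level set of $C_{\lambda,p}$ would be a tie surface. Proposition~\ref{prop:rigidity}(i) and Lemma~\ref{lem:additive} would make $a_iq(r)+b_iq(-r)$ a nonzero multiple of $q(pr)$ on an interval, which is impossible.

In (ii), a cycle-free rule would have a tie surface. By Proposition~\ref{prop:rigidity}(ii), the ratio $t_1/t_2$ on it would be a constant multiple of $q(\sigma(x_1-x_2))$. The difference $x_1-x_2$ is not constant on the surface \eqref{eq:surface}, so $p=\sigma$, a contradiction.
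\end{proof}

The case $p=0$ covers the weighted average of ratings in (i) and the fixed lottery in (ii).

\subsection{Two formats}

With two formats there is exactly one additional cycle-free toss. It is an instance of the two-attribute exception found by \citet{Tversky1969}.

\begin{proposition}[Cycle-free tosses for two formats]\label{prop:two}
For a logistic curve, a continuous toss rule on $\R^2$ is cycle-free if and only if it is a strength rule, the mirror of a strength rule, or the even lottery $t\equiv(1/2,1/2)$.
\end{proposition}

\begin{proof}
For the even lottery, $D(R,S)=k(R_1-S_1)-k(S_2-R_2)$ has the sign of $(R_1+R_2)-(S_1+S_2)$. Step~4 of the proof of Theorem~\ref{thm:toss} covers the other rules.

For necessity, choose units with $\beta=1$. By Lemma~\ref{lem:existence}, every profile lies on a tie curve $r\mapsto(g(r)+r,\,g(r)-r)$, where $r\in\R$. Let $w(r)\in(-1,1)$ be the value of $t_2-t_1$ along it. By the addition formula for $\tanh$, the equation $D=0$ becomes
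\begin{equation}\label{eq:two}
\sinh\bigl(g(r)-g(s)\bigr)=\frac{w(r)+w(s)}2\,\sinh(r-s).
\end{equation}
Letting $s\to r$ gives $g'=w$. For fixed $s\ne r$, equation \eqref{eq:two} shows that $w$ is as smooth as $g$ near $r$. Hence both are infinitely differentiable. Expanding \eqref{eq:two} at the pair $(r+h,r-h)$ to order $h^3$ gives $w''=2w^3-2w$. Therefore
\[
E=(w')^2-(1-w^2)^2
\]
is constant.

If $E>0$, then $|w'|\ge\sqrt E$, which is impossible because $w$ is bounded. If $E=0$, then $w(r)=\mp\tanh(r-r_0)$. Integrating, $g(r)=\mp\log\cosh(r-r_0)$ plus a constant, and the curve is a leaf of type $\pm$. If $E<0$, then $\sup|g'|=\sup|w|<1$. Letting $s\to\infty$ in \eqref{eq:two} gives $w(r)+w(s)\to0$ for every $r$, so $w\equiv0$. The curve is then a line on which $x_1+x_2$ is constant and $t=(1/2,1/2)$.

Call such a line a leaf of type $0$. It is determined by any one of its points, it has normal $t$, and the union of such leaves is closed. Step~2 of the proof of Theorem~\ref{thm:toss} therefore applies with three types, and only one type occurs. Type $0$ gives the even lottery. Step~3 of that proof handles the other two types.
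\end{proof}

\section{Application: drawing among classical, rapid, and blitz}\label{sec:application}

Take Elo units and equal weights. \citet[Proposition~3]{Seven2026} shows that the uniform lottery has a cycle on
\[
X=(2800,2400,2000),\quad Y=(2400,2000,2800),\quad Z=(2000,2800,2400).
\]
Under the strength rule, $t(X)=(100,10,1)/111$ and $t(Y)=(10,1,100)/111$. Hence
\[
P(X,Y)=\frac{110}{222}\cdot\frac{10}{11}+\frac{11}{222}\cdot\frac{10}{11}+\frac{101}{222}\cdot\frac1{101}=\frac12.
\]
The other two pairs are also tied, in agreement with the equality of the three combined ratings.

The same paper uses the profiles $(2840,2832,2869)$ for Carlsen and $(2732,2692,2646)$ for Gukesh. Under the strength rule, Carlsen selects the three formats with probabilities $(0.319,0.304,0.377)$, and Gukesh with probabilities $(0.416,0.330,0.254)$. Table~\ref{tab:draws} compares four procedures. For this pair, each cycle-free procedure shown moves the format probabilities by at most about five percentage points.

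\begin{table}[H]
\centering
\small
\begin{tabular}{lccccl}
\toprule
Procedure & Classical & Rapid & Blitz & Score & Scalar rating\\
\midrule
Uniform lottery & 0.333 & 0.333 & 0.333 & 0.708 & none (cycles)\\
Toss with the strength rule & 0.367 & 0.317 & 0.315 & 0.705 & $C_\lambda$ gives the favorite\\
Urn with tickets $q(R_i)$ & 0.347 & 0.312 & 0.341 & 0.708 & $C_\lambda$ gives the score\\
Urn with tickets $1/q(R_i)$ & 0.282 & 0.334 & 0.384 & 0.715 & $\check C_\lambda$ gives the score\\
\bottomrule
\end{tabular}
\caption{Format probabilities and Carlsen's expected score against Gukesh, rounded to three decimals.}
\label{tab:draws}
\end{table}

\appendix

\section{Role of the assumptions}\label{app:role}

\step{1. The number of formats.}
For $n=2$, the even lottery is cycle-free under every curve satisfying Assumption~\ref{ass:curve}. Three formats are therefore needed in Theorems~\ref{thm:toss} and~\ref{thm:local}. With a single format, \eqref{eq:exact} holds for every curve with $C(R)=R_1$, so two formats are needed in Theorem~\ref{thm:exact}.

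\step{2. Positive tickets.}
If zero tickets were allowed, the rule $t\equiv(1/2,1/2,0,\ldots,0)$ would be cycle-free under every curve.

\step{3. Dependence on one profile at a time.}
The number $F(\sum_i\lambda_i(R_i-S_i))$ lies between the smallest and the largest of the numbers $F(R_i-S_i)$. An organizer who could choose format probabilities freely for each pair could therefore reproduce the predictions of the weighted average rating under any curve. The characterizations depend on each player's contribution being fixed by that player's own profile. The rule is treated as part of the regulations, and no claim is made about strategic choice.

\step{4. Analyticity and continuity.}
If a smooth curve is affine on an interval containing all rating differences in $\Omega$, then every fixed lottery satisfies \eqref{eq:exact} with a weighted average rating. Smoothness therefore cannot replace analyticity in Theorems~\ref{thm:local} and~\ref{thm:exact}. This example does not apply to Theorem~\ref{thm:toss}, where $\Omega=\R^n$. We have not determined whether that theorem holds without analyticity of the curve or without continuity of the rule.

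\begin{thebibliography}{99}

\bibitem[Arnold and Tabachnikov(2020)]{ArnoldTabachnikov2020}
Arnold, Maxim, and Serge Tabachnikov. 2020.
``Remarks on Joachimsthal Integral and Poritsky Property.''
arXiv:2009.04988.

\bibitem[Blaschke and Bol(1938)]{BlaschkeBol1938}
Blaschke, Wilhelm, and Gerrit Bol. 1938.
\emph{Geometrie der Gewebe}.
Berlin: Springer.

\bibitem[Bouyssou and Pirlot(2002)]{BouyssouPirlot2002}
Bouyssou, Denis, and Marc Pirlot. 2002.
``Nontransitive Decomposable Conjoint Measurement.''
\emph{Journal of Mathematical Psychology} 46: 677--703.

\bibitem[Bradley and Terry(1952)]{BradleyTerry1952}
Bradley, Ralph Allan, and Milton E. Terry. 1952.
``Rank Analysis of Incomplete Block Designs: I. The Method of Paired Comparisons.''
\emph{Biometrika} 39(3/4): 324--345.

\bibitem[Dekel(1986)]{Dekel1986}
Dekel, Eddie. 1986.
``An Axiomatic Characterization of Preferences under Uncertainty: Weakening the Independence Axiom.''
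\emph{Journal of Economic Theory} 40(2): 304--318.

\bibitem[Elo(1978)]{Elo1978}
Elo, Arpad E. 1978.
\emph{The Rating of Chessplayers, Past and Present}.
New York: Arco.

\bibitem[Hamilton et~al.(2023)]{HamiltonTawnFirth2023}
Hamilton, Ian, Nick Tawn, and David Firth. 2023.
``The Many Routes to the Ubiquitous Bradley--Terry Model.''
arXiv:2312.13619.

\bibitem[Hanoch(1975)]{Hanoch1975}
Hanoch, Giora. 1975.
``Production and Demand Models with Direct or Indirect Implicit Additivity.''
\emph{Econometrica} 43(3): 395--419.

\bibitem[Luce(1959)]{Luce1959}
Luce, R. Duncan. 1959.
\emph{Individual Choice Behavior: A Theoretical Analysis}.
New York: Wiley.

\bibitem[Seven(2026)]{Seven2026}
Seven, Mehmet Mars. 2026.
``Aggregating Elo Ratings: An Axiomatization.''
arXiv:2605.08989.

\bibitem[Tversky(1969)]{Tversky1969}
Tversky, Amos. 1969.
``Intransitivity of Preferences.''
\emph{Psychological Review} 76(1): 31--48.

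\end{thebibliography}
\end{document}
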